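# Optimal control of parabolic equations – exact convergence rates of resolvent based methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear parabolic equation with a nonpositive self-adjoint generator. It is controlled through its initial value, with a quadratic cost and a tolerance on the final state. Once the Lagrange multiplier is known, the correction which the constraint adds to the control is a function of the generator applied to a vector. We determine the best geometric rate at which this function can be evaluated with $n$ shifted linear solves. For each fixed multiplier the rate is $K^{-n}$, where $K$ does not depend on the data. The constant is given by an explicit energy problem and satisfies $7.8<K<8.8$, so it is not Halphen's constant $9.289\ldots$. Uniformly over all multipliers bounded away from zero, with errors relative to the supremum of the function, the rate is exactly $e^{-\pi n/2}$. In the worst case over generators, no deterministic adaptive algorithm improves on either rate. Both results follow from a theorem of Gonchar–Rakhmanov type for reciprocals of Laplace transforms, a class of functions with infinitely many poles.

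## 1. Introduction

We look for the initial state of a parabolic system which minimises a quadratic cost and brings the final state within a distance $\varepsilon$ of a target. Lazar, Molinari and Peypouquet [12] solved this problem by an expansion in eigenfunctions. Grubišić, Lazar, Nakić and Tautenhahn [8] wrote the solution as a function of the generator and replaced that function by a rational approximant, computed by the algorithm of [3]. Each pole costs one elliptic solve, and no time stepping is needed. The efficiency of the approach is therefore decided by the rate of rational approximation.

The benchmark in [8] is the exponential function. Its best approximants on a half-line converge geometrically [4]. Gonchar and Rakhmanov [7] proved that the rate is $H^{-n}$, where $H=9.28902\ldots$ is Halphen's constant, and Aptekarev [1] found the prefactor. The same rate was announced in [16] for $u_0+u_1\exp$ with rational $u_0,u_1$. It was recently proved by Schmelzer [15], who also allows certain subexponential factors $u_1$ with finitely many poles.

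The control, however, is a *quotient* of such functions, and it has infinitely many poles. On the scale relevant for degree $n$, they fill a line which meets the spectrum and crosses every contour around it. The theorem of [7] needs a harmonic external field near the contour, and so does not apply. Neither does the theory of functions with polar singular sets [2], because the essential singularity lies on the set of approximation. For reciprocals of entire functions, the classical results [11] give geometric convergence without an exact rate.

We determine the exact rate for every fixed problem, and also uniformly as the tolerance becomes small. The two rates are different, and both are slower than Halphen's. Neither depends on the final time or on the weights in the cost. We also show that they are optimal among all deterministic algorithms which access the generator through its resolvent.

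The proof uses no orthogonal polynomials. From the numerator, denominator and remainder of an approximant we build a single subharmonic function. The maximum principle applied to it gives the lower bound, and Liouville's theorem gives the upper bound. Passing from a linear relation between entire functions to subharmonic limits is an idea of Eremenko and Sodin [5]. Interpolating at suitably distributed nodes and then removing spurious poles follows [7]. The comb maps we use are classical, see [6], and the reduction from general algorithms to rational functions is the resisting oracle argument of Nemirovsky [13].

Section 2 states the results and reduces them to an approximation theorem. Section 3 constructs the extremal potentials, Section 4 proves the approximation estimates, and Section 5 evaluates the constants.

## 2. Setting of the problem and characterisation of the optimal rates

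Let $\mathcal H$ be an infinite-dimensional separable complex Hilbert space. Let $A\le0$ be self-adjoint in $\mathcal H$, and put $S_t=e^{tA}$. Fix $T,\alpha>0$ and $0\le\beta\in L^\infty(0,T)$. Given $f,w\in L^2(0,T;\mathcal H)$, $y^*\in\mathcal H$ and $\varepsilon>0$, we minimise
$$
J(u)=\frac\alpha2\|u\|^2+\frac12\int_0^T\beta(t)\|y(t)-w(t)\|^2\,dt,\qquad y'=Ay+f,\quad y(0)=u,
$$
subject to $\|y(T)-y^*\|\le\varepsilon$.

Let $u^{\min}$ be the unconstrained minimiser and $y^{\min}$ its final state. We assume that the constraint is active, that is, $\varepsilon<\|y^*-y^{\min}\|$. With $\Psi=\alpha+\int_0^T\beta(t)S_{2t}\,dt$, the solution formula of [8, Section 2] can be written as
$$
u^{\rm opt}=u^{\min}+\mu(\mu S_{2T}+\Psi)^{-1}S_T(y^*-y^{\min}).
$$
The multiplier $\mu>0$ is the solution of $\Phi(\mu)=\varepsilon$, where
$$
\Phi(\mu)=\|(\mu S_{2T}+\Psi)^{-1}\Psi(y^*-y^{\min})\|
$$
decreases strictly to zero. Thus $u^{\rm opt}-u^{\min}=F_\mu(-TA)(y^*-y^{\min})$, with
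$$
F_\mu(x)=\mu\Big(\mu e^{-x}+\alpha e^{x}+\int_0^T\beta(t)e^{(1-2t/T)x}\,dt\Big)^{-1}. \tag{2.1}
$$

Let $\mathcal R_n$ be the set of complex rational functions of type $(n,n)$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,\infty)$. The relative error of the best rational method is
$$
e_n(\mu)=\inf_{r\in\mathcal R_n}\|F_\mu-r\|_\infty/\|F_\mu\|_\infty .
$$

We also consider arbitrary methods. Take $f=w=0$, so that $u^{\min}=y^{\min}=0$. An *algorithm with $n$ solves* receives $T,\alpha,\beta,y^*,\varepsilon$ and $\mu$. It then requests $n$ vectors $(\zeta_j-A)^{-1}v_j$, with $\zeta_j\in\mathbb C\setminus(-\infty,0]$ and $v_j\in\mathcal H$, and returns some $\tilde u\in\mathcal H$. The requests and the output are arbitrary deterministic functions of the information received so far. We put
$$
\tilde e_n(\mu)=\inf_{\text{algorithms}}\ \sup\ \frac{\|u^{\rm opt}-\tilde u\|}{\|F_\mu\|_\infty\|y^*\|},
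$$
where the supremum is over all $(A,y^*,\varepsilon)$ with multiplier $\mu$. Partial fractions show that $\tilde e_n(\mu)\le e_n(\mu)$.

We call a probability measure $\rho$ *admissible* if $\rho=\rho_1+\rho_3$, where $\rho_k\ge0$ is supported in $[k-1,k+1]$ and is symmetric about $k$. Define
$$
I(\rho)=\iint\log\frac{x+y}{|x-y|}\,d\rho(x)\,d\rho(y),\qquad K=\exp\Big(2\inf_{\rho\text{ admissible}}I(\rho)\Big), \tag{2.2}
$$
where the kernel is $+\infty$ on the diagonal.

**Theorem 2.1.** *Let $T,\alpha,\beta$ be as above.*

*(a) For every $\mu>0$,*
$$\lim_{n\to\infty}e_n(\mu)^{1/n}=\lim_{n\to\infty}\tilde e_n(\mu)^{1/n}=1/K .$$

*(b) For every $\mu_0>0$,*
$$\lim_{n\to\infty}\ \sup_{\mu\ge\mu_0}e_n(\mu)^{1/n}=\lim_{n\to\infty}\ \sup_{\mu\ge\mu_0}\tilde e_n(\mu)^{1/n}=e^{-\pi/2}=1/4.810\ldots$$

*(c) We have $7.8<K<8.8$. If the infimum in (2.2) is restricted to measures with $\rho_3=0$, the formula gives Halphen's constant $H$.*

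**Remark 2.2.** By (b), relative accuracy $\delta$ for all $\mu\ge\mu_0$ requires exactly $(2/\pi+o(1))\log(1/\delta)$ solves. Since $\mu\to\infty$ as $\varepsilon\to0$, this covers arbitrarily small tolerances. By (a) and (c), the rate $9^{-n}$ used for comparison in [8, Section 5] is not attained by $F_\mu$ for any choice of the data.

**Remark 2.3.** The upper bounds count the solves needed once $\mu$, $u^{\min}$ and $y^{\min}$ are known. They also apply when the constraint is replaced by a penalty $\frac\mu2\|y(T)-y^*\|^2$. The lower bounds hold all the more for algorithms which are not given $\mu$.

Theorem 2.1 rests on the following result, which is proved in Sections 3–5.

**Theorem 2.4.** *Let $\sigma_n$ be finite positive measures on $[-1,1]$ such that*
$$
\lim_{n\to\infty}\frac1n\log\int e^{nsx}\,d\sigma_n(s)=|x|\qquad(x\in\mathbb R), \tag{2.3}
$$
*and let $f_n(x)=1/\int e^{sx}d\sigma_n(s)$. Then*
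$$
\lim_{n\to\infty}\ \inf_{r\in\mathcal R_n}\|f_n-r\|_{L^\infty(E)}^{1/n}=
\begin{cases}1/K,&E=[0,\infty),\\ e^{-\pi/2},&E=\mathbb R.\end{cases}
$$
*The same limits hold with the norm of $L^2(E\cap[-n^2,n^2])$.*

**Remark 2.5.** A fixed measure satisfies (2.3) as soon as $\pm1$ belong to its support. Examples are $1/\cosh x$, $x/\sinh x$ and the reciprocal of the modified Bessel function $I_0$. No separate hypothesis on the poles is needed.

*Proof of Theorem 2.1 (a) and (b).* By (2.1), Theorem 2.4 applies to the constant sequence $F_\mu$. This gives $e_n(\mu)^{1/n}\to1/K$.

Put $L=\frac12\log(\mu/\alpha)$. Then
$$
\frac{\sqrt{\mu/\alpha}}{F_\mu(x+L)}=e^{-x}+e^x+\frac1\alpha\int_0^T\beta(t)\Big(\frac\alpha\mu\Big)^{t/T}e^{(1-2t/T)x}\,dt . \tag{2.4}
$$
For $\mu\ge\mu_0$ the right side lies between $e^{|x|}$ and $Ce^{|x|}$, with $C$ independent of $\mu$. Hence $\|F_\mu\|_\infty$ is comparable to $\sqrt{\mu/\alpha}$, and the measures in (2.4) satisfy (2.3) along every sequence $\mu_n\ge\mu_0$. Theorem 2.4 with $E=\mathbb R$ now gives the upper bound in (b).

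For the lower bounds, let $\nu$ be normalised Lebesgue measure on $[0,2n^2]$. We claim that
$$
\|F_\mu\|_\infty\,\tilde e_n(\mu)\ge\inf_{r\in\mathcal R_n}\|F_\mu-r\|_{L^2(\nu)} . \tag{2.5}
$$
On $\mathcal H_0=L^2(\nu)\oplus\ell^2$ define $A_0(\varphi,a)=(-x\varphi/T,0)$. Fix a unit vector $y^*$. Consider the operators $A=U^{-1}A_0U$, where $U:\mathcal H\to\mathcal H_0$ is unitary and $Uy^*=(1,0)$. They all have the same function $\Phi$. With $\varepsilon=\Phi(\mu)$, the multiplier is $\mu$ and $Uu^{\rm opt}=(F_\mu,0)$.

Given an algorithm, we choose $U$ step by step. Let $\mathcal V_j$ be the span of $y^*$ and of the first $j$ requests and answers, and put $q_j(x)=\prod_{k\le j}(\zeta_k+x/T)$. Suppose that $U$ is consistent with these answers, and that all first components of vectors in $U\mathcal V_j$ have the form $p/q_j$ with $\deg p\le j$.

Write the next request as $v'+v''$, with $v'\in\mathcal V_j$ and $v''\perp\mathcal V_j$. The space $(\{0\}\oplus\ell^2)\cap(U\mathcal V_j)^\perp$ is infinite-dimensional. We can therefore change $U$ on $\mathcal V_j^\perp$ so that $Uv''$ has first component zero. The earlier answers remain correct, and after the new answer the hypothesis holds for $j+1$. We treat the output in the same way. The first component of $U\tilde u$ then belongs to $\mathcal R_n$, which proves (2.5).

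The $L^2$ statement of Theorem 2.4 now gives the lower bound in (a). For (b), choose $\mu_n$ with $L=n^2$ and apply that statement to (2.4) with $E=\mathbb R$. ∎

## 3. Construction of the extremal potentials

From now on $z=x+iy$ is a complex variable and $\mathbb C_+$ is the upper half-plane. We treat three cases together:

- **A:** $E=[0,\infty)$ and $h(z)=|x|$.
- **B:** $E=\mathbb R$ and $h(z)=|x|$.
- **C:** $E=[0,\infty)$ and $h(z)=x$.

Case C is the exponential function. It serves only for the comparison with $H$.

We shall construct points $a_\pm\in\mathbb C_+$ with real parts $\xi_-<0<\xi_+$, and curves $\gamma_\pm$ starting at $a_\pm$. These curves are graphs over $[\xi_+,\infty)$ and $(-\infty,\xi_-]$. They lie in $\mathbb C_+$, except that in case A the curve $\gamma_-$ reaches the real axis at a point $z_0$ and follows it from there. In case B everything is symmetric about the imaginary axis. In case C the curve $\gamma_-$ is omitted and $\xi_-=-\infty$.

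The non-real parts of $\gamma_\pm$ and their mirror images are called the *cuts*. We divide the plane into three open sets:

- $\Omega_0$ is the strip $\xi_-<x<\xi_+$.
- $\Omega_{\rm in}$ consists of the points outside $\overline{\Omega_0}$ lying strictly between $\gamma_\pm$ and its mirror image.
- $\Omega_{\rm out}$ is the complement of $\overline{\Omega_0\cup\Omega_{\rm in}}$.

**Proposition 3.1.** *In each case there are such curves, numbers $c,m>0$, and a locally bounded function $g$, even in $y$. Off the closure of the cuts, $g$ is continuous, and it is harmonic there except on $E$. It has the following properties.*

*(G1) $g_y<0$ for $y>0$, and $g+h$ tends to $0$ at $a_\pm$.*

*(G2) At interior points of the cuts, $g$ continues harmonically from both sides. The continuations satisfy $g_{\rm in}+g_{\rm out}=-2h$ and $g_{\rm out}+h>0$ near these points.*

*(G3) $g=c-2h$ on $E$. The density $\kappa(x)=-g_y(x+i0)$ is continuous on $E\setminus\{0\}$. It is $O(|x|^{-1/2})$ at $0$ and $O(|x|^{-3/2})$ at infinity, and $\int_E\kappa\,dx=2\pi m$.*

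*(G4) As $z\to\infty$, we have $g+2h\to c$ in $\Omega_{\rm in}$ and $g\to-c$ in $\Omega_0\cup\Omega_{\rm out}$.*

The rate of approximation will turn out to be $e^{-c/m}$.

### 3.1. A family of conformal maps

Let $\Sigma$ be the open first quadrant, and put $L_k=[0,\infty)+(k+\frac12)\pi i$. Consider the branch of
$$\vartheta(\omega)=-\log\big(-i\sin(\pi\omega/2)\big)$$
which is real on the positive imaginary axis. It maps $\Sigma$ conformally onto $\mathbb C_+\setminus\bigcup_{k\ge0}L_k$. The intervals $(2k,2k+1]$ and $[2k+1,2k+2)$ go to the lower and upper sides of $L_k$.

For $b\in[0,\infty]$ let
$$\Pi_b=\mathbb C_+\setminus\big((b+L_1)\cup L_2\cup L_3\cup\cdots\big),$$
where the first slit is absent if $b=\infty$. Let $Z_b:\Pi_b\to\mathbb C_+$ be the conformal map which sends $\mathbb R$ onto $(0,\infty)$ and satisfies $|Z_b(\pi i/2)|=1$. Denote its inverse by $\Theta$, and put
$$
z(\omega)=Z_b(\vartheta(\omega)),\qquad a_+=z(1),\qquad a_-=z(3),\qquad z_\pm(s)=z(2\mp s)\quad(0<s\le1).
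$$
Let $\gamma_\pm$ be the curve traced by $z_\pm$. Then $z(\omega)$ maps $\Sigma$ conformally onto $\mathbb C_+\setminus(\gamma_+\cup\gamma_-)$. It sends the imaginary half-axis onto $(0,\infty)$, and $z(0)=z(2)=\infty$, $z(\infty)=0$. We write $\omega(z)$ for its inverse.

Let $b<\infty$, and define $s_b\in[0,1)$ by $\cos(\pi s_b/2)=e^{-b}$. By construction,
$$
z(1-s)=z(1+s)\quad(0\le s<1),\qquad z(3-s)=z(3+s)\quad(0\le s\le s_b). \tag{3.1}
$$
With $z_0=z(3\pm s_b)$, the intervals $(2,3-s_b]$ and $[3+s_b,\infty)$ are mapped increasingly onto $(-\infty,z_0]$ and $[z_0,0)$.

Finally, for every $b$, put $M=e^{-\operatorname{Re}\Theta}$. Then $M(z(\omega))=|\sin(\pi\omega/2)|$.

**Lemma 3.2.** *(a) $z(\omega)=O(|\omega|^{-2})$ as $\omega\to\infty$.*

*(b) For $b<\infty$ let $x_j=-z(2j+2)$, $j\ge1$. Then $\sum x_j<\infty$ and, with a real constant,*
$$
\Theta(z)=\tfrac32\log z-\sum_j\log(1+x_j/z)+\text{const}. \tag{3.2}
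$$
*For $b=\infty$ the same holds with $\frac52$ in place of $\frac32$ and with $j\ge2$.*

*(c) Let $b<\infty$. On $\gamma_+$ we have $\arg z<\pi/3$, and $x$ increases strictly as we move away from $a_+$. If $\operatorname{Re}a_-\le0$, then $x$ decreases strictly along $\gamma_-$ as we move away from $a_-$.*

*Proof.* Near $z=0$, the function $\omega(z)^2$ has positive imaginary part in $\mathbb C_+$ and is real on the punctured real axis. Its extension by reflection therefore has at most a simple pole at $0$. This gives (a).

The positive harmonic function $\operatorname{Im}\Theta$ has boundary value $0$ on $(0,\infty)$. On $(-x_{j-1},-x_j)$, where $x_0=\infty$, its boundary value is $(j+\frac12)\pi$. It is bounded near every boundary point other than $0$. At $0$ it is $O(|z|^{-1/2})$ by (a), so its Herglotz measure has no atom there. The Herglotz representation gives (b). The case $b=\infty$ is the same.

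For (c), write $\phi=\arg z$ and $\eta_j=\phi-\arg(z+x_j)\in(0,\phi)$. Then
$$
\operatorname{Im}\Theta=\tfrac32\phi+\sum\eta_j,\qquad
2y\operatorname{Re}\Theta'=\tfrac32\sin2\phi+\sum\big(\sin2\phi-\sin(2\phi-2\eta_j)\big). \tag{3.3}
$$
As we move away from $a_\pm$, $\operatorname{Re}\Theta$ increases while $\operatorname{Im}\Theta$ is constant. Hence $dx$ has the sign of $\operatorname{Re}\Theta'$.

On $\gamma_+$ we have $\operatorname{Im}\Theta=\pi/2$, so $\phi<\pi/3$. If $\phi\le\pi/4$, all terms in the second formula of (3.3) are positive. Otherwise $\sum\eta_j<\pi/8$, and the expression exceeds $\frac{3\sqrt3}{4}-\frac\pi4>0$.

On $\gamma_-\cap\mathbb C_+$ put $\varphi=\pi-\phi$, so that $\sum\eta_j=\frac32\varphi$ and $\varphi+\eta_j<\pi$. If $\varphi\le\pi/2$, then
$$\sin(2\varphi+2\eta_j)<(\varphi+\eta_j)\frac{\sin2\varphi}{\varphi},$$
because $\sin t/t$ decreases on $(0,\pi]$ and is negative on $(\pi,2\pi)$. Consequently
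$$
2y\operatorname{Re}\Theta'=-\tfrac32\sin2\varphi+\sum\big(\sin(2\varphi+2\eta_j)-\sin2\varphi\big)<0 .
$$
If the curve starts in the closed left half-plane, it therefore moves to the left throughout. ∎

We record two consequences of (3.2):
$$
M(re^{i\phi})\text{ decreases in }\phi\in[0,\pi],\qquad r^{3/2}M(re^{i\phi})\text{ decreases in }r\text{ for }\phi\le\pi/2. \tag{3.4}
$$
The same formula shows that $z(\omega)=O(|\omega-\omega_0|^{-2/3})$ near $\omega_0=0$ and $\omega_0=2$. We may thus define
$$
v(\omega)=\operatorname{Re}\int_0^\omega z(\omega')\,d\omega',\qquad
g(z)=v(1)-v(\omega(z))+\operatorname{Re}\big((\omega(z)-2)z\big). \tag{3.5}
$$
Differentiation gives
$$
g_x=\operatorname{Re}\omega-2,\qquad g_y=-\operatorname{Im}\omega . \tag{3.6}
$$

### 3.2. Choice of the parameter

In case A, the function $g+h$ must vanish at both $a_+$ and $a_-$. These points must also lie on opposite sides of the imaginary axis, where the poles accumulate. The next lemma provides both properties.

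**Lemma 3.3.** *There is $b\in(0,\infty)$ such that $\operatorname{Re}a_-<0$ and $v(3)=v(1)$.*

*Proof.* Put
$$\ell(b)=v(3)-v(1)=\int_0^1\operatorname{Re}\big(z_+(s)+z_-(s)\big)\,ds .$$

*Step 1: continuity.* The function $\pi^{-1}\arg Z_b$ is the harmonic measure of the slits in $\Pi_b$, and depends continuously on $b\in[0,\infty]$. Hence $Z_b$ is continuous in $b$, locally uniformly in $\Pi_0$. Moreover $\arg a_-$ is continuous in $b$ and tends to $\pi$ as $b\to0$.

We can compute $\ell$ along the rectifiable arc from $1$ to $3$ on which $\vartheta\in[\pi i/2,3\pi i/2]$. There $M=1$. Since $|a_+|=1$ and $\arg a_+<\pi/3$, we have $|1+x_j/a_+|\ge1+x_j/2$, and so $M(2)\le M(a_+)=1$. By (3.4), $|z|\le2$ on the arc. Dominated convergence shows that $\ell$ is continuous on $[0,\infty]$.

*Step 2: $\ell(0)<0$.* Let $b=0$, and consider $z=Z_0(\theta)$ on the strip $0<\operatorname{Im}\theta<3\pi/2$ as a function of $\zeta=e^{2\theta/3}$. This function maps $\mathbb C_+$ into itself and is real outside $[-1,0]$. It is positive on $(0,\infty)$ and tends to $0$ as $\zeta\downarrow0$. Its Nevanlinna representation therefore has the form
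$$
z=B\zeta+\int_{(0,1]}\frac{\zeta}{\zeta+u}\,d\nu(u),\qquad \nu\ge0 .
$$
Expanding (3.2) at infinity shows that $B>0$ and that $\nu$ has total mass $|\nu|=\frac23\sum x_j$.

The point $z_0<-x_1$ corresponds to the tip of a slit, so $\Theta'(z_0)=0$. This means $\frac32=\sum x_j/(|z_0|-x_j)$, whence $|z_0|\ge|\nu|$. Letting $\zeta\uparrow-1$, we obtain
$$
B=|z_0|+\int\frac{d\nu(u)}{1-u}\ge\int\Big(1+\frac1{1-u}\Big)d\nu(u).
$$
The points $z_+(s)$ and $z_-(s)$ correspond to $\zeta=re^{i\pi/3}$ and $\zeta=-r$, where $r=\sin(\pi s/2)^{-2/3}\ge1$. Hence
$$
\operatorname{Re}(z_++z_-)\le-\frac{Br}{2}+\int\Big(1+\frac1{1-u}\Big)d\nu\le B\Big(1-\frac r2\Big).
$$
Since $\int_0^1r\,ds\ge3(2/\pi)^{2/3}>2$, we get $\ell(0)<0$.

*Step 3: $\ell(\infty)>0$.* Here $\operatorname{Im}\Theta\ge\frac52\arg z$. So $\arg z_+\le\pi/5$ and $\arg z_-\le3\pi/5$. If $\operatorname{Re}z_-(s)<0$, then $M(z_+)=M(z_-)$ and (3.4) give $|z_-|\le|z_+|$. In all cases $\operatorname{Re}(z_++z_-)>0$.

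*Step 4: if $0<b<\infty$ and $\operatorname{Re}a_-=0$, then $\ell(b)>0$.* Rescale $z$ so that $a_-=i$. By (3.3), $\sum\arctan x_j=3\pi/4$. By (3.4), $M(iy)\le y^{-3/2}$ for $y\ge1$.

The half-line $\{iy:y>1\}$ avoids $\gamma_\pm$ by Lemma 3.2(c), and $\omega\to2$ along it. Also $\frac\pi2\operatorname{Im}\omega\le|\sin(\pi\omega/2)|=M$. Thus (3.5) and (3.6) give
$$
v(2)-v(3)=\int_1^\infty\operatorname{Im}\omega(iy)\,dy\le\frac2\pi\int_1^\infty M(iy)\,dy . \tag{3.7}
$$

Write $z_+(s)=re^{i\phi}$. By (3.4), $M(ir)\le\sin(\pi s/2)$. It follows that $r\ge1$, and that for $y\ge1$ the set of $s$ with $r>y$ has measure at least $\frac2\pi M(iy)$. We claim that
$$\operatorname{Re}z_+\ge\max(4/5,\,r/2).$$
Since $\phi<\pi/3$, only the range $1\le r\le8/5$ needs an argument. In that range
$$
\eta_j=\int_0^{x_j}\frac{r\sin\phi}{|r+te^{i\phi}|^2}\,dt\ge\frac{r\sin\phi}{1+r^2}\arctan x_j\ge\frac49\sin\phi\,\arctan x_j .
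$$
So (3.3) gives $\frac\pi2\ge\frac32\phi+\frac\pi3\sin\phi$. If $\cos\phi\le4/5$, the right side would exceed $0.96+0.62>\pi/2$. This proves the claim.

Integrating the claim in $s$, we obtain
$$
v(2)-v(1)\ge\frac45+\frac1\pi\int_{8/5}^\infty M(iy)\,dy .
$$
Together with (3.7), this yields
$$
\frac\pi2\,\ell(b)\ge\frac{2\pi}5-\int_1^{8/5}y^{-3/2}dy-\frac12\int_{8/5}^\infty y^{-3/2}dy=\frac{2\pi}5-2+\sqrt{5/8}>0.04 .
$$

*Step 5.* Let $b_1>0$ be the first parameter with $\operatorname{Re}a_-=0$, or $b_1=\infty$ if there is none. Steps 2–4 give $\ell(0)<0<\ell(b_1)$. Hence $\ell$ vanishes somewhere in $(0,b_1)$. ∎

*Proof of Proposition 3.1.* In case A take $b$ from Lemma 3.3, and in case C take $b=0$. Lemma 3.2(c) shows that the curves are graphs as required.

In case B take $z(\omega)=e^{\vartheta(\omega)/2}$ on the half-strip $\Sigma\cap\{\operatorname{Re}\omega<4\}$. Then $\gamma_\pm$ are the rays $\arg z=\pi/4$ and $\arg z=3\pi/4$ with $|z|\ge1$. The symmetry $z(4-\bar\omega)=-\overline{z(\omega)}$ gives $v(3)=v(1)$ and reduces all verifications to $x\ge0$.

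In every case define $g$ by (3.5), extend it evenly in $y$, and put $c=v(1)>0$. In cases A and C the function $\omega$ is real on the negative axis. By (3.6), $g$ is harmonic across that axis, except at $z_0$ in case A.

Property (G1) follows from (3.6) and from $v(1)=c$ and $v(3)=c$, the latter being needed only in cases A and B.

By (3.1), the continuations of $\omega$ from the two sides add up to $2$ along $\gamma_+$ and to $6$ along $\gamma_-$. So $g_{\rm in}+g_{\rm out}+2h$ has zero gradient, and it vanishes by (G1). On $\gamma_+$ we have $\omega_{\rm out}\in(1,2)$ and $d(g_{\rm out}+h)=(\omega_{\rm out}-1)\,dx$. On $\gamma_-$ we have $\omega_{\rm out}\in(2,3)$ and $d(g_{\rm out}+h)=(\omega_{\rm out}-3)\,dx$. Both differentials are positive as we move away from $a_\pm$. This proves (G2).

On $(0,\infty)$ we have $\omega=i\kappa$ and $v=0$, so $g=c-2x$. The bounds on $\kappa$ follow from $\sinh(\pi\kappa/2)=M(x)$ and Lemma 3.2, or from $M(x)=x^{-2}$ in case B. This proves (G3), which also defines $m$.

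Finally, let $z\to\infty$. In the right half of $\Omega_{\rm in}$ we have $\omega z\to0$, and in $\Omega_0\cup\Omega_{\rm out}$ we have $(\omega-2)z\to0$. Since $v(0)=0$ and $v(2)=2c$, property (G4) follows from (3.5). ∎

## 4. Rational approximation of reciprocal Laplace transforms

In this section $\sigma_n$ and $f_n$ are as in Theorem 2.4 in cases A and B. In case C we take $\sigma_n=\delta_1$, so that $f_n=e^{-x}$.

**Proposition 4.1.** *In each case, the $n$-th root of the distance from $f_n$ to $\mathcal R_n$ tends to $e^{-c/m}$. This holds both in $L^\infty(E)$ and in $L^2(E\cap[-n^2,n^2])$.*

We use the following standard facts.

**(S1)** A sequence of subharmonic functions on $\mathbb C$ which is locally bounded above has a subsequence that either tends to $-\infty$ locally uniformly, or converges in $W^{1,1}_{\rm loc}$ to a subharmonic function. In the second case the pointwise upper limit does not exceed the limit function, and the Riesz measures converge weakly [9, Theorems 3.2.12 and 3.2.13]. By Fubini's theorem, a further subsequence converges locally uniformly on almost every horizontal and vertical line. By the Riesz representation, convergence also holds in $L^1$ of every segment.

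**(S2)** A subset of full measure of a segment is non-thin at each point of the segment [14, Section 5.4]. Thus the value of a subharmonic function at such a point equals its upper limit along the subset.

### 4.1. Subharmonic limits

Fix $\tau>0$ and put $\lambda=n/\tau$ and $D_n(z)=\int e^{\lambda sz}d\sigma_n(s)$. Thus $1/D_n(x)=f_n(\lambda x)$, and this scaling preserves $E$ and $\mathcal R_n$.

The convex functions $\lambda^{-1}\log D_n$ converge to $h$ locally uniformly on $\mathbb R$, and $|D_n(z)|\le D_n(x)$. Every subharmonic limit of $\lambda^{-1}\log|D_n|$ is therefore at most $h$, with equality on $\mathbb R$. By the maximum principle in the left and right half-planes, it equals $h$.

Let $p_n,q_n$ be polynomials, not both zero, of degree at most $(d+o(1))\lambda$. Normalise them so that $\max(|p_n|,|q_n|)$ has maximum $1$ on the closed unit disc. Along a subsequence,
$$
\lambda^{-1}\log|p_n|\to P,\qquad\lambda^{-1}\log|q_n|\to Q,\qquad\lambda^{-1}\log|q_n-p_nD_n|\to R .
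$$
Each limit is subharmonic or identically $-\infty$. We have $P,Q\le d\log^+|z|$, and $P,Q$ are not both identically $-\infty$. The triangle inequality gives
$$
\text{each of }Q,\ P+h,\ R\text{ is at most the maximum of the other two.} \tag{4.1}
$$
This holds almost everywhere, and hence everywhere. In particular, at most one of the three limits is identically $-\infty$.

Put
$$\Lambda(z)=\frac1\pi\int_E\log|z-t|\,\kappa(t)\,dt .$$
By (G3), $\Lambda$ is continuous and $\Lambda(z)=2m\log|z|+o(1)$ at infinity. Moreover $g+\Lambda$ is harmonic near $E$, since the jumps of the normal derivatives cancel and the point $0$ is removable. Define
$$
(X,Y)=\begin{cases}(R,\;P)&\text{in }\Omega_0,\\ (R,\;Q-h)&\text{in }\Omega_{\rm in},\\ (Q,\;P)&\text{in }\Omega_{\rm out},\end{cases}
\qquad V_1=X+\frac{g-\Lambda}2,\quad V_2=Y-\frac{g+\Lambda}2,
$$
and let $V=\max(V_1,V_2)$.

**Lemma 4.2.** *Apart from $a_\pm$, $\bar a_\pm$ and $z_0$, the formulas for $V$ in two adjacent regions agree near each point of their common boundary. The function $V$ extends subharmonically to $\mathbb C\setminus E$ and is not identically $-\infty$. At infinity,*
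$$V(z)\le(d-m)\log|z|+O(1).$$

*Proof.* Inside each region, $V_1$ and $V_2$ are subharmonic off $E$. Here we use that $h$ is harmonic near $\overline{\Omega_{\rm in}}$, which holds because $\xi_-<0<\xi_+$.

There are three kinds of interface. At each of them, one entry of the maximum is common to both formulas. After adding $\Lambda/2$, the entries are as follows, where $g$ means $g_{\rm out}$ in the last row.

| Interface | $\chi$ | Common entry | Remaining entries |
|---|---|---|---|
| $\Omega_0$, $\Omega_{\rm in}$ | $-h-g/2$ | $R+\chi+(g+h)$ | $P+h+\chi$ and $Q+\chi$ |
| $\Omega_0$, $\Omega_{\rm out}$ | $g/2$ | $P+h+\chi-(g+h)$ | $R+\chi$ and $Q+\chi$ |
| $\Omega_{\rm in}$, $\Omega_{\rm out}$ | $-h-g/2$ | $Q+\chi+(g+h)$ | $R+\chi$ and $P+h+\chi$ |

By (G1) and (G2), the last term $\pm(g+h)$ of the common entry is strictly positive near the interface. By (4.1), the two maxima therefore coincide there. The finitely many exceptional points are removable, since $V$ is bounded above near them.

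The growth estimate follows from (G4), from $R\le\max(Q,P+h)$, and from the fact that $h$ is bounded above in $\Omega_0$. Finally, $P$ and $R$ are not both identically $-\infty$, so neither is $V$. ∎

Note that $V_2$ is subharmonic across $E$ as well. Also, near $E$,
$$
V_1=(R-\Lambda)+\tfrac12(g+\Lambda). \tag{4.2}
$$

### 4.2. The lower bound

Let $\tau<m$. Suppose that, for infinitely many $n$, the $L^2$ distance in Proposition 4.1 is less than $e^{-c\lambda}$. We rescale and apply Chebyshev's inequality. This gives $p_n/q_n\in\mathcal R_n$ such that
$$|q_n-p_nD_n|\le|q_n|D_ne^{-c\lambda}$$
on $E\cap[-n\tau,n\tau]$, outside a set of measure at most $1/\lambda$. We pass to the limits of Section 4.1 with $d=\tau$. By (S1),
$$
R\le Q+h-c\quad\text{almost everywhere on }E. \tag{4.3}
$$
In particular $Q\not\equiv-\infty$, since otherwise $R\equiv-\infty$ as well.

By (G1) and (G3), $c-\xi_+=(g+h)(\xi_+)>0$. So $h<c$ on $E\cap\overline{\Omega_0}$. On this set (4.3) gives $R<Q$ almost everywhere, and then (4.1) gives $P\ge Q-h$. Thus $Y\ge Q-h$ almost everywhere on $E$. Using $g=c-2h$, we obtain almost everywhere on $E$
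$$
X+g/2=R-h+c/2\le Q-c/2\le Y-g/2 .
$$
This says that $V_1\le V_2$. By (4.2), $V_1$ is locally the sum of $R$ and a continuous function, while $V_2$ is upper semicontinuous. So (S2) shows that $V_1\le V_2$ at every point of $E$.

On $E$, therefore, $V$ equals its subharmonic minorant $V_2$, and inherits the sub-mean inequality from it. Hence $V$ is subharmonic in $\mathbb C$. By Lemma 4.2 it tends to $-\infty$ at infinity without being identically $-\infty$. This contradicts the maximum principle.

The $L^2$ distance is thus at least $e^{-cn/\tau}$ for all large $n$. Letting $\tau\uparrow m$ gives the lower bound in $L^2$. The lower bound in $L^\infty$ follows, since the $L^2$ norm is at most $\sqrt2\,n$ times the supremum norm.

### 4.3. The upper bound

Let $\tau>m$ and $\eta>0$. It suffices to show that every subsequence has a further subsequence along which the $L^\infty(E)$ distance from $1/D_n$ to $\mathcal R_n$ is $O(e^{-(c-\eta)\lambda})$.

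*Step 1: interpolation.* Put $n'=\lceil m\lambda\rceil$. Choose $2n'+1$ distinct nodes in $E$ whose counting measures, divided by $\lambda$, converge weakly to $\pi^{-1}\kappa\,dx$. By linear algebra there are polynomials $p_n,q_n$ of degree at most $n'$, not both zero, such that $q_n-p_nD_n$ vanishes at the nodes. We pass to the limits with $d=m$.

The Riesz measure of $R$ dominates that of $\Lambda$, unless $R\equiv-\infty$. By (4.2), $V$ is then subharmonic across $E$. It is bounded above by Lemma 4.2, so it is constant. After multiplying $p_n,q_n$ by a common factor, we may assume that $V\equiv0$.

*Step 2: identification of the limits.* In each component of the three regions, $V_1$ and $V_2$ are subharmonic and nonpositive, and this remains true slightly beyond the interfaces. Each of them is therefore either identically zero or everywhere negative. At least one of them is zero.

Now use the table in Lemma 4.2. The common entry is at most $\Lambda/2$, and its last term is strictly positive. By (4.1), one of the two remaining entries equals $\Lambda/2$ exactly when the other does.

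It follows that the vanishing of $V_1$ and the vanishing of $V_2$ are each preserved across the vertical interfaces. Across a cut the two are exchanged, since the common entry there is $V_2$ on the inner side and $V_1$ on the outer side. A circuit around $a_+$ crosses two vertical interfaces and one cut. Hence $V_1\equiv V_2\equiv0$ in $\Omega_0$, and then in all regions.

Thus $Y-X=g$. In $\Omega_0$ we have $P+h-R=g+h$, which is nonzero almost everywhere by (G1). So (4.1) gives $Q=\max(R,P+h)$ there. We conclude that
$$
\begin{aligned}
R-Q-h&\le-g-2h&&\text{in }\Omega_0\cup\Omega_{\rm in},\\
P-Q&\le g&&\text{in }\Omega_0\cup\Omega_{\rm out},\\
P-Q&\le\max(-h,-g-2h)&&\text{in }\Omega_{\rm in}.
\end{aligned} \tag{4.4}
$$
Put $r_n=p_n/q_n$. The first line of (4.4) controls $\lambda^{-1}\log|1/D_n-r_n|$, and its right side equals $-c$ on $E$. The other two lines control $\lambda^{-1}\log|r_n|$, and their right sides tend to $-c$ at infinity.

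*Step 3: removal of poles near $E$.* Let $W$ be the open square $|x|,|y|<N$. Let $U_1$ be the rectangle of points of $W$ whose distance from $E$ in the maximum norm is less than $\delta$. Put $U_2=W\setminus\overline{U_1}$ and
$$\Gamma_1=\partial U_1\cap W,\qquad\Gamma_2=\partial U_1\cap\partial W,\qquad\Gamma_3=\partial W\setminus\Gamma_2 .$$
We first choose $N>c+2$ large and then $\delta$ small. By (S1) we may arrange that all the limits are uniform on these segments. By (4.4), for large $n$,
$$
|1/D_n-r_n|\le e^{-(c-\eta)\lambda}\text{ on }\Gamma_1,\qquad
|1/D_n|\le e^{-(c+1)\lambda}\text{ on }\Gamma_2,\qquad
|r_n|\le e^{-(c-\eta)\lambda}\text{ on }\Gamma_3 .
$$

Let $\tilde r_n$ be the sum of the principal parts of $1/D_n$ in $U_1$ and of $r_n$ in $U_2$. The Riesz measure of $|x|$ is $dy/\pi$ on the imaginary axis. So the degree of $\tilde r_n$ is at most $(m+2\delta/\pi+o(1))\lambda$, which is less than $n$ if $\delta$ is small.

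Orient $\Gamma_1,\Gamma_2$ as $\partial U_1$ and $\Gamma_3$ as $\partial W$. For $x\in E$ with $|x|\ne N$, Cauchy's formula gives
$$
\frac{\mathbf 1_{U_1}(x)}{D_n(x)}-\tilde r_n(x)=\frac1{2\pi i}\left(\int_{\Gamma_1}\frac{1/D_n-r_n}{z-x}\,dz+\int_{\Gamma_2}\frac{1/D_n}{z-x}\,dz+\int_{\Gamma_3}\frac{r_n}{z-x}\,dz\right).
$$
The first and third contours have distance at least $\delta$ from $E$.

For the second, note that $\operatorname{Re}D_n(x+iy)\ge\cos(1)D_n(x)$ when $|y|\le1/\lambda$. We can therefore indent $\Gamma_2$ by semicircles of radius $1/\lambda$, on the side away from $x$. The integral is then $O(\lambda e^{-(c+1)\lambda})$. Finally, convexity of $D_n$ gives $1/D_n\le e^{-(c+1)\lambda}$ on $E\setminus U_1$.

Hence $\|1/D_n-\tilde r_n\|_{L^\infty(E)}=O(e^{-(c-\eta)\lambda})$. Letting $\eta\downarrow0$ and $\tau\downarrow m$ completes the proof of Proposition 4.1. ∎

## 5. Evaluation of the constants

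### 5.1. The real line

In case B, $|z|=|\sin(\pi\omega/2)|^{-1/2}$. In terms of Euler's beta function,
$$
c=\frac1{\sqrt2}\int_0^1\frac{ds}{\sqrt{\sin(\pi s/2)}}=\frac{\mathrm B(\frac14,\frac12)}{\sqrt2\,\pi},\qquad
2\pi m=2\int_0^\infty\frac{ds}{\sqrt{\sinh(\pi s/2)}}=\frac{2\,\mathrm B(\frac14,\frac14)}{\pi}.
$$
Since $\mathrm B(\frac14,\frac14)=\sqrt2\,\mathrm B(\frac14,\frac12)$, we obtain $c/m=\pi/2$.

### 5.2. The half-line

Consider cases A and C. By Lemma 3.2(a) and Cauchy's theorem in $\Sigma$,
$$
\int_0^\infty\operatorname{Im}z(s)\,ds=\int_0^\infty z(is)\,ds=\int_E\kappa\,dx=2\pi m .
$$
The middle equality holds because $s\mapsto z(is)$ is the inverse function of $\kappa$. Therefore
$$d\rho_*(s)=\frac{\operatorname{Im}z(s)}{2\pi m}\,ds$$
is a probability measure. It is supported in $[0,2]\cup[3-s_b,3+s_b]$, and it is admissible by (3.1).

Extend $v$ evenly across the real axis to the right half-plane. The extension is bounded and vanishes on the imaginary axis. Its Laplacian is the measure $-2\operatorname{Im}z(s)\,ds$ on the real axis. Hence it is the Green potential
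$$
v(\omega)=2m\int\log\Big|\frac{\omega+s}{\omega-s}\Big|\,d\rho_*(s).
$$

By (3.1), $v(1-s)+v(1+s)=2c$ for $0\le s\le1$. In case A we also have $v(3-s)+v(3+s)=2c$ for $s\le s_b$. For $s_b<s<1$ this last sum has derivative $z(3+s)-z(3-s)>0$, so it is at least $2c$.

In case A it follows that $\int v\,d\rho\ge c$ for every admissible $\rho$, with equality for $\rho_*$. In terms of the mutual energy,
$$I(\rho,\rho_*)\ge I(\rho_*)=\frac c{2m}.$$
The Green kernel is positive definite [10], so the Cauchy–Schwarz inequality gives $I(\rho)\ge I(\rho_*)$. Hence $K=e^{c/m}$. Together with Proposition 4.1 and Section 5.1, this proves Theorem 2.4.

In case C the measure $\rho_*$ is supported in $[0,2]$, and we denote it by $\rho_H$. The same argument shows that it minimises $I$ among admissible measures with $\rho_3=0$. By [7], the $n$-th root of the distance from $e^{-x}$ to $\mathcal R_n$ in $L^\infty[0,\infty)$ tends to $1/H$. Proposition 4.1 therefore gives
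$$I(\rho_H)=\tfrac12\log H=1.11441\ldots$$
This is the second statement of Theorem 2.1(c).

### 5.3. Numerical bounds

Write an admissible measure as $p\rho'+(1-p)\rho''$, where $\rho'$ and $\rho''$ are symmetric probability measures on $[0,2]$ and $[2,4]$. Its energy is
$$
p^2I(\rho')+2p(1-p)I(\rho',\rho'')+(1-p)^2I(\rho''). \tag{5.1}
$$
For $0\le x<y$, the kernel $\log\frac{y+x}{y-x}$ is convex in each variable separately.

*Lower bound.* We know that $I(\rho')\ge1.114$, and Jensen's inequality gives $I(\rho',\rho'')\ge\log2$. On $[2,4]^2$ we have $(x+y)(12-x-y)\ge32$, and the interval $[2,4]$ has logarithmic capacity $1/2$. By the symmetry of $\rho''$,
$$I(\rho'')\ge\tfrac12\log32+\log2>2.426 .$$
With these three bounds, the minimum of (5.1) over $p$ exceeds $1.03$. So $K>e^{2.06}>7.8$.

*Upper bound.* Take $\rho'=\rho_H$ and $p=0.9$, and let $\rho''$ be the arcsine distribution on $[2.4,3.6]$. Then $I(\rho'')\le\log6-\log0.3=\log20$. The kernel is convex in $x$ and vanishes at $x=0$, and $\rho_H$ has mean $1$. Since $\int\log(y-2)\,d\rho''=\log0.9$, we get
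$$
I(\rho_H,\r'')\le\frac12\int\log\frac{y+2}{y-2}\,d\rho''(y)\le\frac12\log\frac{50}9 .
$$
Thus (5.1) is less than $1.087$, and $K<e^{2.174}<8.8$. The proof of Theorem 2.1 is complete. ∎

## 6. Conclusion

For a known multiplier, the cost of enforcing the terminal constraint by resolvent evaluations is governed by two universal constants. The constant $K$ applies to each fixed multiplier, and $e^{\pi/2}$ applies uniformly for large multipliers. The rational function approach of [8], with near-best approximants, attains both. Adaptive shifts and arbitrary deterministic postprocessing cannot improve the worst-case exponents.

The results concern $n$-th root asymptotics in exact arithmetic. They do not give the subexponential factors, the cost of finding $\mu$ and $u^{\min}$, or a convergence guarantee for a particular fitting routine.

A natural next question is the rate for the optimal state at an intermediate time. It leads to Laplace transforms of measures on a non-symmetric interval, for which the comb construction of Section 3 would have to be replaced.
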